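# A Direct Proof that Infra and Kernel Contraction Coincide for Horn Belief Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Booth, Meyer, Varzinczak and Wassermann showed that, in propositional Horn logic over finitely many atoms, *infra contraction* and *kernel contraction* define the same entailment-based contraction operators on belief sets. Their proof first treats belief bases, using a correspondence between minimal incision functions and maxichoice contraction, and then transfers the result to closed sets. We give a direct, self-contained proof that needs none of these stages. It rests on two elementary facts: a subset that entails the input includes a kernel, and a subset that does not is included in a remainder. The proof also verifies that the selection and incision functions it constructs are well defined. With logical closure omitted, the same argument gives the corresponding theorem for belief bases.

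## 1. Introduction

Delgrande (2008) studied how an agent whose beliefs are Horn formulas should give up one of them. Two constructions for this task look rather different. *Infra contraction* (Booth, Meyer, & Varzinczak, 2009) starts from the *remainders*, the maximal subsets that fail to entail the unwanted formula. It returns a belief set lying between the intersection of all remainders and one of them. *Kernel contraction* (Hansson, 1994) starts from the *kernels*, the minimal subsets that entail the formula. It cuts into each of them and closes what is left under consequence.

The main theorem of Booth, Meyer, Varzinczak and Wassermann (2011, Theorem 8) says that these constructions yield the same operators. They reach it in four stages:

1. Minimal incision functions give maxichoice base contractions. This is quoted from Falappa, Fermé and Kern-Isberner (2006).
2. The maximum incision function gives full meet base contraction.
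3. Kernel and infra contraction agree on bases.
4. This agreement survives closure under Horn consequence.

We show that it is enough to follow a single discarded formula. If a remainder omits the formula, adding it produces a set that includes a kernel containing it. If a kernel contains the formula, deleting it produces a set that extends to a remainder omitting it. Both moves are familiar, and Section 5 credits their sources. Our contribution is the proof obtained by applying them directly to the two constructions, one move for each direction. It uses no minimal incision functions, rationality postulates or external results.

Section 2 fixes notation. Section 3 defines the constructions and states the theorem, and Section 4 records the version for bases. Section 5 compares the argument with earlier ones, and Section 6 concludes. The proofs are in Appendix A.

## 2. Preliminaries

Let $\mathcal{L}_\mathsf{P}$ be the propositional language over a finite set of atoms, and let $\models$ be classical entailment. A *Horn clause* has the form $p_1 \wedge \dots \wedge p_n \to q$, where $n \geq 0$ and each of $p_1, \dots, p_n, q$ is an atom, $\top$ or $\bot$. The set $\mathcal{L}_\mathsf{H}$ of *Horn formulas* consists of the conjunctions of Horn clauses. For $X \subseteq \mathcal{L}_\mathsf{H}$, put

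$$Cn(X) = \{\psi \in \mathcal{L}_\mathsf{H} \mid X \models \psi\}.$$

The operator $Cn$ is monotone and idempotent, $X \subseteq Cn(X)$, and $X$ and $Cn(X)$ have the same models. We call $X$ *closed*, or a *Horn belief set*, if $X = Cn(X)$. A *belief base* is an arbitrary subset of $\mathcal{L}_\mathsf{P}$.

An *entailment-based contraction*, or *e-contraction*, for a Horn belief set $H$ is a function assigning a set $H - \varphi \subseteq \mathcal{L}_\mathsf{H}$ to each $\varphi \in \mathcal{L}_\mathsf{H}$.

## 3. Horn Belief Set Contraction

The notions below are those used by Booth et al. (2011). Throughout, $H$ is a fixed Horn belief set, and the inputs to its contractions range over $\mathcal{L}_\mathsf{H}$.

**Definition 1 (Remainders and Kernels)** *Let $B$ be any set of formulas. The set $B \perp \varphi$ of* remainders *consists of the inclusion-maximal subsets of $B$ that do not entail $\varphi$. The set $B \perp\!\!\!\perp \varphi$ of* kernels *consists of the inclusion-minimal subsets of $B$ that entail $\varphi$.*

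The first construction chooses what to keep.

**Definition 2 (Infra e-Contraction)** *The set $H \downarrow \varphi$ of* infra remainders *consists of the closed sets $Y$ such that*

$$\bigcap (H \perp \varphi) \subseteq Y \subseteq R \quad \text{for some } R \in H \perp \varphi.$$

*An* infra selection function *$\tau$ maps each family $H \downarrow \varphi$ to one of its members, or to $H$ if the family is empty. The* infra e-contraction *it generates is $H - \varphi = \tau(H \downarrow \varphi)$.*

The second chooses what to discard.

**Definition 3 (Kernel e-Contraction)** *An* incision function *$\sigma$ maps each family $H \perp\!\!\!\perp \varphi$ to a subset of $\bigcup (H \perp\!\!\!\perp \varphi)$ that meets every non-empty member of the family. The* kernel e-contraction *it generates is $H - \varphi = Cn(H \setminus \sigma(H \perp\!\!\!\perp \varphi))$.*

**Theorem 1 (Booth et al., 2011)** *For every Horn belief set $H$, the infra e-contractions for $H$ are exactly the kernel e-contractions for $H$.*

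The two moves in the proof can be seen on a belief set that Booth et al. use as an example.

**Example 1** *Over the atoms $p, q, r$, let $H = Cn(\{p \to q, q \to r\})$ and $\varphi = p \to r$. The remainder $R = Cn(\{p \to q\})$ omits $q \to r$. Adding this formula to $R$ gives a set that includes the kernel $\{p \to q, q \to r\}$. Conversely, deleting $q \to r$ from this kernel leaves $\{p \to q\}$, which extends to $R$.*

The arguments of $\tau$ and $\sigma$ are families of sets, not formulas. To prove Theorem 1 it is therefore not enough to match the possible outcomes for each input separately. One must also check that two inputs have the same kernels exactly when they have the same infra remainders. The proof begins with this check.

## 4. Belief Base Contraction

For bases, both constructions drop closure.

**Definition 4 (Base Contractions)** Base infra contraction *and* base kernel contraction *are obtained from Definitions 2 and 3 by replacing $H$ with a base $B$, letting inputs range over $\mathcal{L}_\mathsf{P}$, and replacing $Cn$ with the identity operator, so that every set counts as closed.*

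**Theorem 2 (Booth et al., 2011)** *For every belief base $B$, the base infra contractions for $B$ are exactly the base kernel contractions for $B$.*

This is their Theorem 7, on which their proof of the Horn case depends. Here it is a by-product and plays no part in the proof of Theorem 1.

## 5. Related Work

The closest work is that of Booth et al. (2011). Its preliminary versions (2010a, 2010b) also go through bases, and we know of no other published proof. Besides the lemma quoted from Falappa et al. (2006), their argument uses two existence statements that it does not prove:

- every incision function has a minimal one below it;
- every member of a kernel is removed by some minimal incision function.

The present proof needs neither the lemma nor these statements, because it never modifies an incision. It also dispenses with comparing families of outcomes before and after closure. Their place is taken by one observation: the closure of a subset of a remainder stays inside that remainder.

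A second proof could be assembled from postulates. Hansson (1994) characterized base kernel contraction using Core-retainment, and Hansson and Wassermann (2002) extended this to compact monotonic logics. Booth et al. (2011, Theorem 9) characterized infra e-contraction using the same postulate. That route needs both directions of two representation theorems, a passage between the Uniformity and Extensionality postulates, and a treatment of closure.

Our two moves occur within these earlier arguments. The passage from a remainder to a kernel is implicit in the first half of Lemma A.3 of Booth et al. Deleting a formula from a kernel is Hansson's way of verifying Core-retainment. Extending a witness for Core-retainment to a remainder is a step in the proof of Theorem 9 of Booth et al. The second direction of our proof joins these last two steps with no postulate in between. As in those works, we take the incision to be the set of discarded formulas.

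Together, the moves say that a member of $H$ lies in some kernel exactly when some remainder omits it. This fact is well known from diagnosis and satisfiability as a consequence of hitting set duality (Reiter, 1987; Liffiton & Sakallah, 2005; see also Kullmann, Lynce, & Marques-Silva, 2006). The reasoning also parallels the classical description of the Frattini subgroup by non-generators.

Lemma A.1 below is standard as well. Its second part is the upper bound property of Alchourrón and Makinson (1981). We prove it with sets determined by a single countermodel, a device that also underlies the weak remainders of Delgrande and Wassermann (2013).

## 6. Concluding Remarks

The equivalence of infra and kernel contraction for Horn belief sets follows directly from the definitions, once sets can be shrunk to kernels and enlarged to remainders.

The shape of Horn clauses is never used, and the finiteness of the set of atoms enters only in Lemma A.1. That lemma holds for any compact Tarskian consequence operator. For its first part, take a finite entailing subset of least size. For its second, compactness shows that the union of a non-empty chain of non-entailing sets is non-entailing, so Zorn's lemma applies. The proofs of Theorems 1 and 2 therefore carry over to every such logic.

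## Appendix A. Proofs of Main Theorems

**Lemma A.1** *Let $X \subseteq B \subseteq \mathcal{L}_\mathsf{P}$ and $\varphi \in \mathcal{L}_\mathsf{P}$.*

1. *If $X \models \varphi$, then $X$ includes a member of $B \perp\!\!\!\perp \varphi$.*
2. *If $X \not\models \varphi$, then $X$ is included in a member of $B \perp \varphi$.*

**Proof:**
Let $W$ be the finite set of valuations that falsify $\varphi$.

(1) For each $w \in W$, pick a member of $X$ that is false at $w$. The chosen formulas form a finite subset of $X$ entailing $\varphi$. Such a subset of least size is a kernel.

(2) For $w \in W$, let $B_w$ be the set of members of $B$ true at $w$. A subset of $B$ fails to entail $\varphi$ exactly when it is included in some $B_w$. Among the finitely many $B_w$ that include $X$, an inclusion-maximal one is therefore a remainder. [QED]

**Theorem 1** *For every Horn belief set $H$, the infra e-contractions for $H$ are exactly the kernel e-contractions for $H$.*

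**Proof:**
Every $R \in H \perp \varphi$ is closed, by maximality, since $R \subseteq Cn(R) \subseteq H$ and $Cn(R) \not\models \varphi$. So remainders are infra remainders. Lemma A.1 and monotonicity now give, for all $X \subseteq H$,

$$X \not\models \varphi \iff X \text{ includes no member of } H \perp\!\!\!\perp \varphi \iff X \text{ is included in a member of } H \downarrow \varphi.$$

Thus either family determines which subsets of $H$ entail $\varphi$. Both families depend on $\varphi$ only through that information, so for all inputs $\varphi, \chi$,

$$H \perp\!\!\!\perp \varphi = H \perp\!\!\!\perp \chi \iff H \downarrow \varphi = H \downarrow \chi. \tag{$*$}$$

Taking $X = \emptyset$ also shows that $H \downarrow \varphi$ is empty exactly when $\varphi$ is a tautology. In that case the only kernel is $\emptyset$, the only permitted values are $\sigma(\{\emptyset\}) = \emptyset$ and $\tau(\emptyset) = H$, and both constructions return $H$. The functions defined below take these values. In checking them we may therefore assume that $\varphi$ is not a tautology, so that all kernels are non-empty.

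*From infra to kernel.* Let $-$ be an infra e-contraction, and put

$$\sigma(H \perp\!\!\!\perp \varphi) = H \setminus (H - \varphi).$$

This is well defined by $(*)$. The set on the right meets every kernel, because $H - \varphi \not\models \varphi$.

Let $\psi$ belong to this set. Since $\bigcap(H \perp \varphi) \subseteq H - \varphi$, some remainder $R$ omits $\psi$. By maximality $R \cup \{\psi\} \models \varphi$, so $R \cup \{\psi\}$ includes a kernel by Lemma A.1(1). That kernel contains $\psi$, because $R \not\models \varphi$.

Hence $\sigma$ is an incision function. Since $H - \varphi$ is a closed subset of $H$, the contraction generated by $\sigma$ returns $Cn(H - \varphi) = H - \varphi$.

*From kernel to infra.* Let $-$ be generated by an incision function $\sigma$, and put

$$\tau(H \downarrow \varphi) = H - \varphi.$$

This is well defined by $(*)$. Write $S = \sigma(H \perp\!\!\!\perp \varphi)$. The set $H \setminus S$ includes no kernel, so by Lemma A.1 it is included in a remainder $R$.

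Let $\psi \in S$, and take a kernel $Z$ containing $\psi$. By minimality $Z \setminus \{\psi\} \not\models \varphi$, so $Z \setminus \{\psi\}$ is included in a remainder by Lemma A.1(2). That remainder omits $\psi$, because $Z \models \varphi$.

Hence no member of $S$ lies in every remainder. As $R$ is closed,

$$\bigcap (H \perp \varphi) \;\subseteq\; H \setminus S \;\subseteq\; Cn(H \setminus S) \;\subseteq\; R.$$

So $H - \varphi = Cn(H \setminus S)$ belongs to $H \downarrow \varphi$, and $\tau$ is an infra selection function generating $-$. [QED]

**Theorem 2** *For every belief base $B$, the base infra contractions for $B$ are exactly the base kernel contractions for $B$.*

**Proof:**
Read the preceding proof with $B$ for $H$, inputs in $\mathcal{L}_\mathsf{P}$, and the identity for $Cn$. Lemma A.1 was proved for arbitrary bases, and every assertion that a set is closed now holds trivially. [QED]
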